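# Fixed-Time Behavioral Control Among Static Spherical Obstacles: The Exact Exponential Rate of the Settling Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how long the fixed-time null-space-based behavioral controller takes to settle among obstacles. We consider one robot in $\mathbb R^m$, a stationary target, and $N$ static disjoint balls, each seen from the target under a half-angle of at most $45^\circ$. The avoidance task is activated on contact. For $m\ge3$ and large $N$, we place the obstacles in a fixed bounded region so that every trajectory starting outside it needs time at least $c\,2^{N/(m-2)}$. Conversely, for every arrangement, the mean settling time over initial directions is $O(N^{1-1/(m-2)}2^{N/(m-2)})$. The worst-case mean in three dimensions is therefore $\Theta(2^N)$. In the plane, two obstacles can trap an open set forever. Finally, for $m\ge3$, rescaling the projected velocity gives a settling-time bound independent of $N$ for almost every initial position.

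## I. Introduction

A robot moving to its place in a formation must also keep clear of obstacles. The null-space-based behavioral (NSB) approach [2] resolves this conflict by priority: the formation velocity is projected onto the null space of the avoidance task. Zhou, Cheng, Xia and Liu [1] combine this projection with fixed-time gains [3]. Their Theorem 1 asserts that both tasks are then completed within a time independent of the initial state.

The assertion cannot hold for all initial states, because the merged velocity vanishes at one point behind each obstacle. Such equilibria are familiar in navigation [5], and the sequel [4] treats them by a separate modification, which is not studied here. Since they are isolated and unstable, one might still expect a fixed-time bound for most initial states, or at worst a bounded delay per obstacle.

The closest earlier result is due to Berkane [6], whose safety velocity cone controller has the same paths. Theorem 4 of [6] states almost global convergence in sphere worlds, with no bound on the time spent at obstacles. It is inferred from the instability of the undesired equilibria, which is insufficient because sliding trajectories can merge. For a different projection law, [7] obtains almost global convergence in the plane under a condition on the arrangement. In optimization, projected gradient descent can reach a saddle with positive probability [9]. Du et al. [8] show that gradient descent can need exponential time to pass a chain of saddles, using a purpose-built objective whose dimension grows with the number of saddles.

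The idea of chaining delays comes from [8], but our mechanism is different. The dimension and the controller stay fixed, and only balls are placed. Each ball can fold the family of trajectories once, and $m-2$ folds square its diameter. We also prove that no arrangement achieves a larger exponential rate. The worst-case mean settling time is as follows.

| Dimension | Lower bound | Upper bound |
|---|---|---|
| $m=2$, $N\ge 2$ | $\infty$ | |
| $m=3$ | $c\,2^N$ | $C\,2^N$ |
| $m\ge4$ | $c\,2^{N/(m-2)}$ | $C\,N^{1-1/(m-2)}\,2^{N/(m-2)}$ |

We know of no earlier bound of either kind in terms of $N$ for this controller. As a by-product, the almost global convergence stated in [6] is proved for $m\ge3$ under our $45^\circ$ assumption, and disproved for $m=2$.

Section II states the model. Section III gives the bounds and a modified controller, Section IV works out an example, and Section V concludes. The upper bound is proved in the Appendix.

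*Notation:* $\|\cdot\|$ is the Euclidean or operator norm. $\mathbb S$ is the unit sphere of $\mathbb R^m$, $\sigma$ is its uniform probability measure, and $\angle(u,v)$ is the angle between two vectors. Throughout, $k:=m-2$.

## II. Preliminaries and Problem Setting

### A. A Counting Bound

We use the following theorem of Milnor, stated for degree two.

**Lemma 1** ([10]). *A subset of $\mathbb R^q$ defined by polynomial equations of degree at most two has at most $2\cdot3^{q-1}$ connected components.*

### B. Problem Setting

Take the scheme of [1] with one follower, a stationary leader, a constant offset and an exactly initialized estimator. Put the desired position at the origin. The formation velocity of [1] becomes $v_f=-g(\|p\|)p$, where

$$
g(r)=\frac{\lambda_f}{r^2}\Big(\beta_1(r^2/2)^{r_1}+\beta_2(r^2/2)^{r_2}\Big)^{r_0},\qquad r_2r_0<1<r_1r_0, \tag{1}
$$

and all parameters are positive. We allow any gain with the following properties, which (1) has.

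**Assumption 1.** The function $g$ is locally Lipschitz on $(0,\infty)$, satisfies $g\ge g_0>0$, and has $T_0:=\int_0^\infty dr/(rg(r))<\infty$.

Without obstacles, every trajectory reaches the origin within the fixed time $T_0$.

The obstacles, or repulsive zones, are closed balls with centers $c_j$ and radii $d_j>0$, for $j=1,\dots,N$.

**Assumption 2.** The balls are static and pairwise disjoint, and $d_j\le\|c_j\|/\sqrt2$.

Write
$$
a_j=c_j/\|c_j\|,\qquad s_j=\sin\alpha_j=d_j/\|c_j\|,\qquad L_j=\|c_j\|\cos\alpha_j .
$$
Seen from the target, obstacle $j$ is a spherical cap with axis $a_j$ and radius $\alpha_j\le\pi/4$. Let $F$ be the complement of the balls and the origin.

The merged velocity in [1] is $v_o+(I-J_o^\dagger J_o)v_f$. If the avoidance task were always active, it would drive the robot to the boundary of its nearest zone and hold it there. In the simulation of [1] it acts only during encounters. We use the customary rule [2], [6]: the task is active when the robot touches a zone and $v_f$ points into it. The avoidance error is then zero, so $v_o=0$. With $\nu=(p-c_j)/d_j$, the closed loop is

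$$
\dot p=\begin{cases}(I-\nu\nu^\top)v_f,&\|p-c_j\|=d_j\text{ and }\nu^\top v_f<0,\\ v_f,&\text{otherwise.}\end{cases} \tag{2}
$$

Solutions are absolutely continuous curves that avoid the interiors of the balls and stop at the origin. They are unique in forward time by Gronwall's inequality. Indeed, the correction to $v_f$ is a locally bounded nonnegative multiple of $\nu$, and $\nu^\top(p-p')\le\|p-p'\|^2/(2d_j)$ for every admissible $p'$.

Let $T(p(0))\in(0,\infty]$ be the time needed to reach the origin. Our objective is to determine how $T$ can grow with $N$ when $g$ is fixed.

## III. Settling Time of the Merged Behaviors

### A. Sliding Behavior

For $y$ not parallel to $a_j$, define

$$
\Psi_j(y)=\cos\alpha_j\,a_j+s_j\frac{P_jy}{\|P_jy\|},\qquad P_j=I-a_ja_j^\top .
$$

This map moves a direction along its meridian to the rim of cap $j$. Differentiation gives

$$
D\Psi_j(y)=\frac{s_j}{\|P_jy\|}\,\Pi , \tag{3}
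$$

where $\Pi$ is the orthogonal projection onto $\{a_j,y\}^\perp=\{a_j,\Psi_j(y)\}^\perp$.

Given $p(0)\in F$, discard the obstacles with $L_j\ge\|p(0)\|$ and number the others by decreasing $L_j$. Set $u_0=p(0)/\|p(0)\|$ and

$$
\psi_j=\angle(u_{j-1},a_j),\qquad 
u_j=\begin{cases}\Psi_j(u_{j-1}),&0<\psi_j<\alpha_j,\\u_{j-1},&\psi_j\ge\alpha_j.\end{cases} \tag{4}
$$

Obstacle $j$ is *hit* if $\psi_j<\alpha_j$. The recursion *stops* if $\psi_j=0$.

**Lemma 2.** *Under Assumptions 1 and 2, $T=\infty$ if the recursion stops. Otherwise, for every hit obstacle $i$,*

$$
\frac{s_i}{\bar g_i}\log\frac{s_i}{5\psi_i}\ \le\ T\ \le\ T_0+\frac1{g_0}\sum_{j\text{ hit}}\log\frac5{\psi_j}, \tag{5}
$$

*where $\bar g_i$ is the maximum of $g$ on $[\|c_i\|-d_i,\|c_i\|+d_i]$.*

*Proof.* Between contacts, the robot moves radially inward. A ray with direction $u$ in cap $j$ meets ball $j$ in a segment whose endpoint norms have product $L_j^2$. The segment therefore contains $L_ju$. Since the balls are disjoint, those on a given ray are met in decreasing order of $L_j$, and those still ahead are the ones with $L_j<\|p\|$.

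During contact, write $\nu=\cos\theta\,a_j+\sin\theta\,w$ with a unit vector $w\perp a_j$. Equation (2) gives
$$
\dot w=0,\qquad \dot\theta=g(\|p\|)\sin\theta/s_j .
$$
By the law of sines, contact begins at $\theta_j=\psi_j+\arcsin(\sin\psi_j/s_j)$. If $\psi_j=0$, the robot stays there. Otherwise it leaves when $\nu^\top p=0$, that is, at $\theta_j^*=\pi/2+\alpha_j$. The exit point is $L_j\Psi_j(u_{j-1})$. Thus (4) describes the path.

The contact lasts $s_j\int_{\theta_j}^{\theta_j^*}d\theta/(g\sin\theta)$. A primitive of $1/\sin\theta$ is $\log\tan(\theta/2)$, and
$$
1\le\tan(\theta_j^*/2)\le\tfrac52,\qquad \psi_j/2\le\tan(\theta_j/2)\le5\psi_j/s_j .
$$
Since $\|p\|$ never increases, the radial phases last at most $T_0$ in total. This gives (5). ∎

### B. Folding and Collecting Trajectories

By (5), a long delay results from aiming the robot very accurately at the center of an obstacle. The next lemma does this with the other obstacles.

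**Lemma 3.** *For $m\ge3$ there is $\eta=\eta(m)\in(0,1/4]$ with the following property. Let $x_0\in\mathbb S$ and $n\ge2$, and let $s_1,\dots,s_n\in(0,1/\sqrt2]$ satisfy $s_{j+1}\ge s_j/2$. Then there are axes $a_1,\dots,a_n$ such that $\|u_0-x_0\|\le\eta s_1$ implies*

$$
\psi_n\le\frac{s_n}{5}\exp(-2^q),\qquad q=\lfloor (n-2)/k\rfloor . \tag{6}
$$

*Proof.* Complete $x_0$ to an orthonormal basis $(x_0,f_1,\dots,f_{k+1})$. At step $j<n$, take $i\equiv j\pmod{k+1}$ and put
$$
a_j=\cos\tfrac{\alpha_j}2\,x_{j-1}-\sin\tfrac{\alpha_j}2\,f_i,\qquad 
x_j=\cos\tfrac{\alpha_j}2\,x_{j-1}+\sin\tfrac{\alpha_j}2\,f_i .
$$
Then replace $f_i$ by $-\sin\frac{\alpha_j}2\,x_{j-1}+\cos\frac{\alpha_j}2\,f_i$. The basis remains orthonormal, and $x_j=\Psi_j(x_{j-1})$. Finally, set $a_n=x_{n-1}$.

Let $\Pi_j$ be the projection in (3) at $x_{j-1}$. It annihilates $x_{j-1}$ and the current $f_i$, and fixes the other basis vectors. Every index $i$ occurs in any $k+1$ consecutive steps, so

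$$
\Pi_{j+k}\cdots\Pi_{j+1}\Pi_j=0 . \tag{7}
$$

On the ball $\|y-x_{j-1}\|\le s_j/4$ we have $\|P_jy\|\ge s_j/4$. Hence $\|D\Psi_j\|\le4$ and $\|D^2\Psi_j(v,v)\|\le32\|v\|^2/s_j$ there. Every unit vector in this ball makes an angle with $a_j$ strictly between $0$ and $\alpha_j$.

Put $\zeta_j=(u_j-x_j)/s_j$, so that $\|\zeta_1\|\le4\eta$. If $\|\zeta_j\|\le1/8$ and $j+1<n$, then obstacle $j+1$ is hit, and Taylor's formula gives

$$
\|\zeta_{j+1}\|\le8\|\zeta_j\|,\qquad 
\|\zeta_{j+1}-\kappa_j\Pi_{j+1}\zeta_j\|\le64\|\zeta_j\|^2 \tag{8}
$$

for some $0<\kappa_j\le4$. Moreover, $u_j$ and $x_j$ both lie on the rim of cap $j$. Thus $\zeta_j$ is the difference of the unit vectors $P_ju_j/s_j$ and $P_jx_j/s_j$, which gives

$$
\|\zeta_j-\Pi_j\zeta_j\|=\tfrac12\|\zeta_j\|^2 . \tag{9}
$$

Apply (9) once and (8) $k$ times. The linear term vanishes by (7). So there is $C=C(m)\ge8^{k+2}$ such that
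$$
\|\zeta_{j+k}\|\le C\|\zeta_j\|^2\quad\text{whenever }\|\zeta_j\|\le1/C\text{ and }j+k<n .
$$

Take $\eta=1/(12C)$. Then $C\|\zeta_1\|\le\exp(-1)$, and by induction $C\|\zeta_{1+qk}\|\le\exp(-2^q)$. At most $k-1$ further steps lead to index $n-1$, so $\|\zeta_{n-1}\|\le8^{-3}\exp(-2^q)$. Since $\psi_n\le\frac\pi2s_{n-1}\|\zeta_{n-1}\|$, (6) follows. ∎

A fixed number of additional obstacles sends all directions but one into this chain.

**Lemma 4.** *Let $m\ge2$, $x\in\mathbb S$ and $\epsilon>0$. There is a finite list of caps of radius at most $\pi/4$ for which (4) stops at $u_0=-x$ and brings every other direction within angle $\epsilon$ of $x$.*

*Proof.* Begin with the cap of axis $-x$ and radius $\pi/4$. Call $\rho$ attainable if some finite continuation brings all directions other than $-x$ within angle $\rho$ of $x$. Then $3\pi/4$ is attainable. Suppose that the infimum $\rho$ of the attainable values is positive.

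Let $\alpha=\pi/8$, let $h>0$ be small, and consider caps of radius $\alpha$ whose axes satisfy $\angle(a,x)=\rho+\alpha-h$. A point $u$ in such a cap with $\angle(u,x)\le\rho+h$ has $\angle(u,a)\ge\alpha-2h$. It is therefore moved along an arc of length at most $2h$.

Since $\rho+\alpha<\pi$, the shortest arc from $x$ to $a$ is unique. As $h\to0$, all the moves just described approach the point of that arc at angle $\rho$ from $x$. At that point, moving away from $a$ is the same as moving toward $x$. Hence, for small $h$, each move decreases $\angle(u,x)$ by at least half its length. By rotational symmetry, one $h$ works for all these axes.

Take a list attaining $\rho+h/8$, and append caps whose axes form a finite $h/4$-net of the axes above. No angle to $x$ increases during the appended steps. A point with $|\angle(u,x)-\rho|\le h/8$ lies within angle $\alpha-h/2$ of some axis of the net. By the time that cap has been applied, the point has moved a total length of at least $h/2$. Its angle to $x$ has then dropped by at least $h/4$. Thus $\rho-h/8$ is attainable, a contradiction. ∎

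### C. Lower and Upper Bounds

**Theorem 1.** *Let Assumption 1 hold. The following arrangements exist and satisfy Assumption 2. The constants $c>0$ do not depend on $N$.*

*(a) Let $m\ge3$ and $R>0$. For every sufficiently large $N$, there are $N$ obstacles in $\{\|p\|<R\}$, with radii at least $c/N$, such that*
$$
T(p)\ge c\,2^{N/(m-2)}\qquad\text{for every }\|p\|\ge R .
$$

*(b) Let $m\ge3$, $d>0$, $D\ge3d$ and $N\ge2$. There are $N$ obstacles of common radius $d$, centered at distances $D,2D,\dots,ND$ from the target, such that $T\ge c\,2^{N/(m-2)}$ on a ball of radius $\eta d/2$ centered at distance $(N+1)D$.*

*(c) Let $m=2$. Two obstacles of equal radius can make $T=\infty$ on a nonempty open set. For every $R>0$, finitely many obstacles in $\{\|p\|<R\}$ can make $T(p)=\infty$ for every $\|p\|\ge R$.*

*Proof.* (a) Take the $n_0$ caps of Lemma 4 for $x=x_0$ and $\epsilon=\eta/2$. Follow them by the chain of Lemma 3 with $n=N-n_0\ge2$ and sizes
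$$
\max\{2^{-j},\,2^{j-n-1},\,1/n\},\qquad j=1,\dots,n .
$$
The first and last of these sizes equal $1/2$, and their sum is at most $3$. Number all $N$ caps consecutively, and set
$$
\|c_1\|=R/2,\qquad \|c_{j+1}\|=\|c_j\|\exp(-2s_j-2s_{j+1}).
$$
For $0<s\le1/\sqrt2$ we have $\exp(-2s)<1-s$ and $1+s<\exp(2s)$. The balls therefore lie in disjoint concentric shells, in the required order. Also $\|c_N\|\ge(R/2)\exp(-4n_0-12)$. This gives the bound on the radii and bounds $\bar g_N$ independently of $N$. By (5) and (6), every trajectory from $\|p\|\ge R$ has $T\ge2^q/(2\bar g_N)$.

(b) Use Lemma 3 with $n=N$ and $\|c_j\|=(N+1-j)D$. If $\|p-(N+1)Dx_0\|\le\eta d/2$, then
$$
\|u_0-x_0\|\le\frac{\eta d}{(N+1)D}\le\eta s_1 .
$$
Both $s_N=d/D$ and $\bar g_N$ are independent of $N$, so (5) and (6) give the claim.

(c) Use the axes of Lemma 3 with $n=2$. In the plane, $a_1^\perp$ is a line, so $\Psi_1$ is constant near $x_0$. Hence $u_1=x_1=a_2$ for all nearby $u_0$, and the recursion stops. Place the two obstacles as in (b). For the second claim, precede them by the caps of Lemma 4 and place all of them as in (a). ∎

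The next theorem shows that the exponent in Theorem 1 cannot be increased.

**Theorem 2.** *Let $m\ge3$ and let Assumptions 1 and 2 hold. There is $C$, depending only on $m$, such that for every $R>0$ and $z\ge1$,*

$$
\sigma\Big\{u: Ru\in F,\ \ T(Ru)>T_0+\frac{C}{g_0}\,2^{N/k}(N+z)^{1-1/k}z^{1/k}\Big\}\le\exp(-z). \tag{10}
$$

*In particular, $T<\infty$ almost everywhere in $F$.*

The difficulty is that an arrangement may fold one direction repeatedly and then try to transfer the contraction to other directions. We show that a product of $k$ logarithms of singular values can at most double at each contact, apart from lower-order terms. The proof is given in the Appendix.

**Corollary 1.** *Fix $m\ge3$, $R>0$ and a gain satisfying Assumption 1. Let $\mathcal T(N)$ be the supremum of $\int T(Ru)\,d\sigma(u)$ over arrangements of $N$ obstacles in $\{\|p\|<R\}$ that satisfy Assumption 2. For large $N$,*
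$$
c\,2^{N/k}\le\mathcal T(N)\le C\,N^{1-1/k}\,2^{N/k},
$$
*with $c,C>0$ independent of $N$. For $m=3$, $\mathcal T(N)=\Theta(2^N)$.*

*Proof.* The lower bound is Theorem 1(a). For the upper bound, integrate (10) using $(N+z)^{1-1/k}z^{1/k}\le(2N)^{1-1/k}z$. ∎

**Remark 1.** The slow arrangements are finely tuned. Suppose instead that the radii and distances are fixed, the balls lie in disjoint concentric shells, and the axes are independent with densities at most $\Gamma$ relative to $\sigma$. For a fixed start outside the shells, $a_j$ is independent of $u_{j-1}$, so $\Pr(\psi_j\le t)\le C\Gamma t^{m-1}$. Then (5) gives $\mathbb E\,T\le T_0+CN(1+\log\Gamma)/g_0$.

### D. Rescaled Merged Velocity

The delay is caused by the loss of speed in the projection. As in boundary-following algorithms [11], one can keep the speed up while sliding.

**Proposition 1.** *Let $m\ge3$, let $g$ be given by (1), and let Assumption 2 hold. In (2), rescale every nonzero projected velocity to have norm $\|v_f\|$. Then almost every initial position in $F$ reaches the target within time*
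$$
T_1=5\int_0^\infty\frac{dr}{\underline v(r)}<\infty,\qquad \underline v(r)=\min_{r/3\le t\le3r}t\,g(t).
$$
*This bound does not depend on the obstacles.*

*Proof.* The paths are unchanged, so almost all of them reach the target by Theorem 2. Consider a contact that begins at radius $r_{\rm in}$ and ends at radius $L_j$. Along it, $\|p\|^2=\|c_j\|^2+d_j^2+2\|c_j\|d_j\cos\theta$. Using $r_{\rm in}+L_j\le3\|c_j\|$ and the concavity of the sine,
$$
r_{\rm in}-L_j\ge\tfrac23d_j\int_{\theta_j}^{\theta_j^*}\sin\theta\,d\theta\ge\tfrac13d_j(\theta_j^*-\theta_j)\cos\alpha_j .
$$
The arc thus has length at most $5(r_{\rm in}-L_j)$. Since $r_{\rm in}\le3L_j$, the speed on the arc is at least $\underline v(r)$ for every $r\in[L_j,r_{\rm in}]$. The contact therefore lasts at most $5\int_{L_j}^{r_{\rm in}}dr/\underline v(r)$.

The same estimate holds for radial phases, and different phases cover nonoverlapping intervals of radii. The integral defining $T_1$ converges because $r_2r_0<1<r_1r_0$. ∎

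## IV. A Worked Example

In three dimensions the squaring can be computed exactly. Take the chain of Theorem 1(b) with $D=6$ m and $\lambda_f=1$. For the other parameters, use the values from [1]: $d=2$ m, $\beta_1=\beta_2=0.6$, $r_0=0.9$, $r_1=1.2$ and $r_2=0.6$. Then
$$
T_0\le0.6^{-0.9}\Big(\frac1{0.08}+\frac1{0.46}\Big)<24\ \text{s},\qquad s_N=\tfrac13,\qquad \bar g_N<\tfrac12 .
$$

Let $\phi_j$ be the azimuth of $u_j$ about $a_j$, measured from $x_j$. Expanding $u_j$ in the basis of Lemma 3 gives, for $j\le N-2$,
$$
|\tan\phi_{j+1}|=\frac{s_j\cos\alpha_j\,(1-\cos\phi_j)}{\big|\sin\frac{\alpha_{j+1}}2\,\big(1-s_j^2(1-\cos\phi_j)\big)+s_j\cos\frac{\alpha_{j+1}}2\sin\phi_j\big|}.
$$
If $|\phi_j|\le1/5$, the next obstacle is hit and the expression inside the absolute value in the denominator exceeds $0.298s_j$. Hence $|\phi_{j+1}|\le1.7\phi_j^2$.

The sector $|\phi_1|\le1/5$ contains more than 6% of the directions that hit the first obstacle. On it, $1.7|\phi_j|\le\exp(-2^{j-1})$ and $\psi_N\le s_{N-1}|\phi_{N-1}|$. By (5),
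$$
T\ge\tfrac23\,(2^{N-2}-1)\ \text{s}.
$$
With 30 obstacles, all within 182 m of the target, a robot arriving through this sector needs more than five years.

## V. Conclusions

For one robot and a stationary target among static balls satisfying Assumption 2, fixed-time gains do not make the NSB controller fixed-time, even for typical initial states. The worst-case mean settling time has exponential base exactly $2^{1/(m-2)}$ for $m\ge3$, and it is infinite in the plane. For $m\ge3$, rescaling the projected velocity restores a fixed bound almost everywhere. The polynomial gap for $m\ge4$ remains open, as does an upper bound for moving obstacles and interacting robots.

## Appendix: Proof of Theorem 2

We need two lemmas. The first uses a standard combination of component counting and integral geometry; see [12]. The product in the second was suggested by analogy with the inequality between multiplicity and log canonical threshold in [13]. No result of [12] or [13] is used.

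### A. Gradients Near a Level Set

For $\mathcal I\subseteq\{1,\dots,j-1\}$, let $X_{\mathcal I}$ be the composition of the maps $\Psi_i$, $i\in\mathcal I$, applied in increasing order of $i$. Let $U_{\mathcal I}\subseteq\mathbb S$ be the open set on which it is defined. Gradients are taken along $\mathbb S$.

**Lemma 5.** *Let $f=y^\top X_{\mathcal I}$ with $\|y\|=1$. For $\tau\in\mathbb R$ and $K,\varepsilon>0$,*
$$
\sigma\{u\in U_{\mathcal I}:\|\nabla f\|>K(|f-\tau|+\varepsilon)\}\le\frac{m\,3^{(m+1)j}\log(1+1/\varepsilon)}{K}.
$$

*Proof.* Fix a great circle and a level $\ell$. Encode each step $w'=\Psi_i(w)$ by an additional scalar $\mu$ and the equations
$$
\mu^2=1-(a_i^\top w)^2,\qquad \mu(w'-\cos\alpha_i\,a_i)=s_iP_iw .
$$
Add the equations of the circle and the equation $f=\ell$, which is linear in the last vector. The system has degree at most two and at most $(m+1)j$ unknowns.

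Consider a point of the circle in $U_{\mathcal I}$ where $f=\ell$ and the derivative $f'$ along the circle is nonzero. Its lift with all $\mu>0$ is an isolated solution, because nearby solutions are also lifts of points with $f=\ell$. By Lemma 1, there are at most $B=3^{(m+1)j}$ such points. Changing variables on the part of the circle in $U_{\mathcal I}$ gives
$$
\int\frac{|f'|}{|f-\tau|+\varepsilon}\le B\int_{-1}^1\frac{d\ell}{|\ell-\tau|+\varepsilon}\le2B\log(1+1/\varepsilon).
$$

Now average over great circles. For a uniform unit tangent vector $v$, we have $\mathbb E|v^\top\nabla f|\ge\|\nabla f\|/(m-1)$. Therefore
$$
\int_{U_{\mathcal I}}\frac{\|\nabla f\|}{|f-\tau|+\varepsilon}\,d\sigma\le\frac{m-1}{\pi}B\log(1+1/\varepsilon),
$$
and Markov's inequality completes the proof. ∎

### B. A Doubling Inequality

For $A>0$ and a positive definite $k\times k$ matrix $H$ with eigenvalues $\lambda_l$, put
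$$
\Delta_A(H)=\prod_{l=1}^k\log(1+A/\lambda_l).
$$

**Lemma 6.** *Let $M=I-(1-\delta)ee^\top$ with $\|e\|=1$ and $0<\delta\le1$. If $e^\top He\le A\delta^2$, then $\Delta_A(MHM)\le2\Delta_A(H)$.*

*Proof.* By scaling, assume $A=1$. Put $\chi=e^\top He\le\delta^2$. For $t>0$, the rank-one determinant formula and the Cauchy–Schwarz bound $e^\top(H+tI)^{-1}e\ge1/(\chi+t)$ give

$$
\frac{\det(MHM+tI)}{\det(H+tI)}=\delta^2+t(1-\delta^2)\,e^\top(H+tI)^{-1}e\ge\frac{\delta^2\chi+t}{\chi+t}\ge\frac{\chi^2+t}{\chi+t}. \tag{11}
$$

Let $\varphi(x)=\log\log(1+1/x)$. The function
$$
-\varphi'(x)=\frac1{x(1+x)\log(1+1/x)}
$$
extends holomorphically to $\mathbb C\setminus[-1,0]$. It vanishes at infinity, is $o(1/|x|)$ at $0$, and is $o(1/|x+1|)$ at $-1$. At $x=-t\pm\mathrm i0$, the logarithm equals $\log\frac{1-t}t\mp\mathrm i\pi$. Cauchy's formula around the cut yields the classical representation
$$
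-\varphi'(x)=\int_0^1\frac{w(t)\,dt}{x+t},\qquad w(t)=\frac1{t(1-t)\big(\pi^2+\log^2\frac{1-t}t\big)}>0 .
$$

Consequently, $\varphi(x')-\varphi(x)=\int_0^1\log\frac{x+t}{x'+t}\,w(t)\,dt$ for $x,x'>0$. Summing over eigenvalues and using (11),
$$
\log\frac{\Delta_1(MHM)}{\Delta_1(H)}=\int_0^1\log\frac{\det(H+tI)}{\det(MHM+tI)}\,w(t)\,dt\le\varphi(\chi^2)-\varphi(\chi).
$$
The right side is at most $\log2$, since $1+\chi^{-2}\le(1+\chi^{-1})^2$. ∎

### C. Completion of the Proof

Fix $R$ and $z$. Discarding obstacles with $L_j\ge R$ only decreases $N$, so we may assume there are none.

**Exceptional directions.** For a large constant $b=b(m)$, set
$$
A_j=\exp\big(b(j+z)\big),\qquad K_j=\tfrac14\sqrt{A_j},\qquad \omega_j=\exp\big(-(4k)^kbz\,2^j\big).
$$
Then $K_j\ge\sqrt m$ and $16K_j^2\omega_j\le1$.

Call $u_0$ *good* if, for every $1\le j\le N$ and every $\mathcal I\subseteq\{1,\dots,j-1\}$ with $u_0\in U_{\mathcal I}$, the function $f=y^\top X_{\mathcal I}$ satisfies

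$$
\|\nabla f(u_0)\|\le K_j\big(|f(u_0)-\tau|+\omega_j^3\big) \tag{12}
$$

for the following choices of $y$ and $\tau$:

(i) $y$ is a coordinate vector and $\tau=y^\top a_j$;

(ii) $y=a_j$ and $\tau=a_i^\top a_j/\cos\alpha_i$, where $\mathcal I\neq\emptyset$ and $i=\max\mathcal I$.

By Lemma 5, the directions that are not good have measure at most
$$
16m(m+1)(4k)^kbz\sum_{j\ge1}4^j\,3^{(m+1)j}\exp\big(-b(j+z)/2\big).
$$
For $b$ large, this is at most $\exp(-z)$ for all $z\ge1$. From now on, fix a good $u_0$ and follow (4).

**The induction.** Put $Q_0=I-u_0u_0^\top$. If obstacle $j$ is hit, put $Q_j=\Pi_jQ_{j-1}$, where $\Pi_j$ now denotes the projection in (3) at $u_{j-1}$. Otherwise put $Q_j=Q_{j-1}$. Let $1\ge\lambda_{j,1}\ge\dots\ge\lambda_{j,k}$ be the $k$ largest eigenvalues of $Q_jQ_j^\top$, and define
$$
y_{j,l}=\log(1+A_j/\lambda_{j,l}),\qquad Y_j=\Big(\prod_{l=1}^ky_{j,l}\Big)^{1/k}.
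$$
We prove by induction that the recursion does not stop, that $\lambda_{j,k}>0$, and that

$$
\frac{Y_j}{2^{j/k}(j+z)^{1-1/k}}\le2bz^{1/k}+b\sum_{i=0}^{j-1}2^{-i/k}. \tag{13}
$$

The case $j=0$ holds because $Y_0=\log(1+A_0)\le2bz$.

The right side of (13) is at most $4kbz^{1/k}$. Since each $y_{j,l}\ge b(j+z)$, (13) implies $y_{j,k}\le(4k)^kbz\,2^j$, and hence

$$
\sqrt{\lambda_{j,k}}\ge\lambda_{j,k}\ge\omega_j\ge\omega_{j+1}. \tag{14}
$$

Assume the claims through step $j-1$. Abbreviate $Q=Q_{j-1}$, $x=u_{j-1}$, $K=K_j$ and $\omega=\omega_j$. Let $\mathcal I$ be the set of earlier hits, so that $x=X_{\mathcal I}(u_0)$. At every hit, the scalar factor in (3) is at least one. Thus, for some $\kappa\ge1$,
$$
\nabla(y^\top X_{\mathcal I})(u_0)=\kappa\,Q^\top y\qquad\text{for all }y .
$$

**Step 1: the angle to the next axis.** Apply (12) with each choice (i), and bound the operator norm by the Frobenius norm. This gives
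$$
\|Q\|\le K\big(\|x-a_j\|+\sqrt m\,\omega^3\big)\le K\psi_j+\omega/2 .
$$
By (14), $\|Q\|\ge\omega$. Therefore $\psi_j\ge\|Q\|/(2K)\ge\omega/(2K)$, and the recursion does not stop at step $j$. Since $\|Q\|^2=\lambda_{j-1,1}$ and $y_{j-1,1}\le Y_{j-1}$, we also obtain

$$
\log\frac1{\psi_j}\le\frac12\log\frac{A_j}{\lambda_{j-1,1}}\le\frac{Y_{j-1}+b}2 . \tag{15}
$$

**Step 2: the effect of a contact.** We claim that $\lambda_{j,k}>0$ and

$$
Y_j^k\le2\prod_{l=1}^k\log(1+A_j/\lambda_{j-1,l}). \tag{16}
$$

If obstacle $j$ is missed, or is the first one hit, the $k$ eigenvalues do not change and the claim is immediate.

Otherwise let $i=\max\mathcal I$. The range of $Q$ is the $k$-dimensional space $W=\{a_i,x\}^\perp$. Define the unit vectors
$$
n_i=\frac{a_i-\cos\alpha_i\,x}{\sin\alpha_i},\qquad n_j=\frac{a_j-\cos\psi_j\,x}{\sin\psi_j},
$$
both orthogonal to $x$, and put $\delta=|n_i^\top n_j|$. Choose a unit vector $e\in W$ with $\Pi_in_j=\sqrt{1-\delta^2}\,e$, and let $M=I-(1-\delta)ee^\top$ on $W$. For $v\in W$,
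$$
\|\Pi_jv\|^2=\|v\|^2-(1-\delta^2)(e^\top v)^2=\|Mv\|^2 .
$$
Hence the numbers $\lambda_{j,l}$ are the eigenvalues of $MHM$, where $H=QQ^\top|_W$. By Lemma 6, it suffices to prove

$$
\|Q^\top e\|\le4K\delta . \tag{17}
$$

This also forces $\delta>0$, because $\|Q^\top e\|\ge\omega$ by (14).

If $\delta>1/2$, then (17) follows from $\|Q\|\le1$. Suppose $\delta\le1/2$. For choice (ii),
$$
|f-\tau|=\delta\tan\alpha_i\sin\psi_j,\qquad Q^\top a_j=\sin\psi_j\sqrt{1-\delta^2}\;Q^\top e .
$$
We have $\tan\alpha_i\le1$ by Assumption 2, and $\sin\psi_j\ge\psi_j/2\ge\omega/(4K)$ by Step 1. So (12) gives
$$
\|Q^\top e\|\le2K\delta+8K^2\omega^2\le2K\delta+\omega/2 .
$$
Since $\|Q^\top e\|\ge\omega$, this proves (17), and with it (16).

**Step 3: closing the induction.** Each factor on the right of (16) is at most $y_{j-1,l}+b$. Use $y_{j-1,l}\ge b(j-1+z)$ for $l<k$, and $y_{j-1,k}\ge Y_{j-1}$. This yields
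$$
Y_j\le2^{1/k}\Big(\frac{j+z}{j-1+z}\Big)^{1-1/k}(Y_{j-1}+b).
$$
Dividing by $2^{j/k}(j+z)^{1-1/k}$ gives (13) at step $j$.

Finally, insert (13) and (15) into (5) and sum the geometric series. For every good $u_0$ with $Ru_0\in F$,
$$
T(Ru_0)\le T_0+\frac1{g_0}\sum_{j=1}^N\Big(\log5+\frac{Y_{j-1}+b}2\Big)\le T_0+\frac C{g_0}\,2^{N/k}(N+z)^{1-1/k}z^{1/k}.
$$
This proves (10). Letting $z\to\infty$ and integrating over $R$ shows that $T<\infty$ almost everywhere. ∎

## References

[1] N. Zhou, X. Cheng, Y. Xia, and Y. Liu, "Distributed formation control of multi-robot systems: A fixed-time behavioral approach," arXiv:2008.07842, 2020.

[2] G. Antonelli, F. Arrichiello, and S. Chiaverini, "The null-space-based behavioral control for autonomous robotic systems," *Intelligent Service Robotics*, vol. 1, 2008.

[3] A. Polyakov, "Nonlinear feedback design for fixed-time stabilization of linear control systems," *IEEE Trans. Automatic Control*, vol. 57, 2012.

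[4] N. Zhou, X. Cheng, Z. Sun, and Y. Xia, "Fixed-time cooperative behavioral control for networked autonomous agents with second-order nonlinear dynamics," arXiv:2103.06589, 2021.

[5] D. E. Koditschek and E. Rimon, "Robot navigation functions on manifolds with boundary," *Advances in Applied Mathematics*, vol. 11, 1990.

[6] S. Berkane, "Navigation in unknown environments using safety velocity cones," arXiv:2007.06649, 2020.

[7] I. Cheniouni, S. Berkane, and A. Tayebi, "Safe and quasi-optimal autonomous navigation in environments with convex obstacles," arXiv:2308.13425, 2023.

[8] S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos, and A. Singh, "Gradient descent can take exponential time to escape saddle points," arXiv:1705.10412, 2017.

[9] M. Nouiehed, J. D. Lee, and M. Razaviyayn, "Convergence to second-order stationarity for constrained non-convex optimization," arXiv preprint, 2018.

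[10] J. Milnor, "On the Betti numbers of real varieties," *Proc. Amer. Math. Soc.*, vol. 15, 1964.

[11] V. J. Lumelsky and A. A. Stepanov, "Path-planning strategies for a point mobile automaton moving amidst unknown obstacles of arbitrary shape," *Algorithmica*, vol. 2, 1987.

[12] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Mathematics 1834, Springer, 2004.

[13] T. de Fernex, L. Ein, and M. Mustață, "Multiplicities and log canonical threshold," *J. Algebraic Geometry*, vol. 13, 2004.
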